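# EMPIRICAL LIKELIHOOD ON SEMIPARAMETRIC MODELS WITHOUT RATE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests with a machine learning first step usually control size only if the learner converges faster than $n^{-1/4}$. We determine when this assumption can be dropped, and at what cost, in any smooth model with finitely many conditional moment restrictions. We construct a dual empirical likelihood test that keeps its level in every finite sample, for every measurable nuisance function and every learner. When the learner is accurate, the test attains a new efficiency bound, in which a convex cone replaces the nuisance tangent space. No test does better, even among those that need only be valid at $L_2$ rates slightly slower than $n^{-1/4}$. A second test detects deviations of order $n^{-1/2}+r^2$ without knowing the error $r$ of the learner. In a partially log-linear model with Poisson outcome and exposure, testing for no effect without rate conditions costs exactly a factor of two in sample size.

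## 1. Introduction

Semiparametric inference with machine learning relies on a promise about the learner. Qiu (working paper) proves a Wilks theorem for cross-fitted empirical likelihood, and its applications require nuisance estimates that converge at rate $o(n^{-1/4})$ or faster. The Wald theory of Chernozhukov et al. (2018) has a similar requirement. If the promise fails, a true hypothesis may be rejected with probability tending to one. Qiu closes by asking about slower rates and about over-identified models. We show that the two questions are linked: over-identifying restrictions can remove the rate condition from the size of a test altogether.

An example shows the mechanism. Suppose that under the null $X$ and $Y$ are independent Poisson variables given covariates $W$, with unknown means. Let $u$ and $v$ be the residuals from arbitrary fitted means, whose errors are $a(W)$ and $b(W)$. The locally robust score $uv$ has conditional bias $ab$, of unknown sign and size. But $u^2-X$ and $v^2-Y$ have conditional means $a^2$ and $b^2$, so

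$$\mathbb E\big[uv-\tfrac12(u^2-X)-\tfrac12(v^2-Y)\mid W\big]=-\tfrac12(a-b)^2\le 0.\tag{1}$$

A poor learner now makes a one-sided test conservative, while a good learner still gives it root-$n$ power.

Our main contribution is an efficiency theory for such tests. Theorem 1 gives a test that is valid in finite samples with no condition on the learner, and computes its local power when the learner is accurate. Theorem 2 shows that this power is optimal. It also shows that relaxing the $L_2$ rate $n^{-1/4}$ by any diverging factor costs as much as dropping it. A second contribution, Theorem 3, is a test that adapts to the unknown accuracy of the learner.

Earlier work weakens rate conditions by higher order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024; Jin et al., 2025) or by sharper remainder bounds (Gu et al., 2026). Validity there still depends on an assumed rate. The tests of Liu et al. (2020) can reveal a large bias but cannot confirm a small one. On the negative side, Robins and Ritov (1997), Shah and Peters (2020) and Balakrishnan et al. (2023) show that assumptions on the nuisance are indispensable in particular models. We use their device of randomizing the nuisance on a fine partition. To our knowledge, neither a general criterion for root-$n$ testing without rate conditions nor its efficiency bound was known.

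Several other ingredients are borrowed. Testing against a convex hull goes back to Kraft (1955) and underlies Grünwald et al. (2024). Power bounds for tangent cones appear in Rieder (2000), and biases of known sign in Liu et al. (2026). Fitting each fold on earlier data follows Luedtke and van der Laan (2016); it avoids the dependence between folds studied by Fava (2026). Our statistic is a dual likelihood (Mykland, 1995) with predictable multipliers, as in Waudby-Smith and Ramdas (2024). The multipliers track a Gaussian test, in the spirit of Koning and van Meer (2025). For a bounded mean without nuisance, Romano and Wolf (2000) combined finite sample validity with efficiency.

Section 2 states the results, Section 3 applies them, and Section 4 concludes. Lemmas and proofs are in the Appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm and $Qf=\int f\,dQ$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The constant $C$ may change between lines.

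## 2. Main Results

We observe iid copies of $Z=(V,W)$. Here $V$ is Euclidean and $W$ lies in a standard Borel space, possibly infinite dimensional. The model is

$$\mathbb E[\rho(V,\theta,\eta(W))\mid W]=0,\tag{2}$$

with $\rho$ a known $\mathbb R^q$-valued function. The parameter $\theta$ and the values of $\eta$ lie in compact convex sets $\Theta\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R^k$. We assume that $\rho(v,\theta,t)$ is twice continuously differentiable in $(\theta,t)$, and that a known function $F(v)\ge1$ bounds $\rho$ and these derivatives.

Fix a $\sigma$-finite measure $\nu$ and a constant $B$. Let $\mathcal M(\theta,t)$ be the set of laws $Q\ll\nu$ of $V$ such that

$$QF^4<B,\qquad Q\rho(\cdot,\theta,t)=0,\qquad Q\rho\rho^\top(\cdot,\theta,t)\text{ is nonsingular}.$$

Write $P_w$ for the conditional law of $V$ given $W=w$. A law $P$ has parameter $\theta$ and nuisance $\eta$ if $P_W\in\mathcal M(\theta,\eta(W))$ almost surely.

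For $\theta_0$ interior to $\Theta$, the null hypothesis $\mathcal P_0$ consists of all laws with parameter $\theta_0$ and any measurable nuisance. A test $\phi_n\in[0,1]$ is **honest** if $\mathbb E_P\phi_n\le\alpha$ for every $P\in\mathcal P_0$.

**The bound.** Let $\mathcal C(t)$ be the closed convex cone generated by

$$\{Q\rho(\cdot,\theta_0,t):\ Q\in\mathcal M(\theta_0,t'),\ t'\in\mathcal T\}.$$

These are the biases that can arise under the null when $t$ is used in place of the true value $t'$. The polar cone

$$\mathcal N(t)=\{\lambda:\lambda^\top b\le0\text{ for all }b\in\mathcal C(t)\}$$

consists of the instruments whose bias is never positive, as in (1). Both cones are determined by the model. The graph of $\mathcal N$ is closed, because each map $(t,\lambda)\mapsto\lambda^\top Q\rho(\cdot,\theta_0,t)$ is continuous.

Fix a unit vector $e$, the direction of the alternative. For a law with parameter $\theta$ and nuisance $\eta$, put $\rho_P=\rho(V,\theta,\eta(W))$ and

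$$\Sigma(w)=P_w\rho_P\rho_P^\top,\quad \Gamma(w)=P_w\partial_\theta\rho,\quad G(w)=P_w\partial_t\rho,\quad D(w)=-\Gamma(w)e,$$

with derivatives taken at $(\theta,\eta(w))$. For $P\in\mathcal P_0$ with nuisance $\eta_0$, define

$$I=I(e)=\mathbb E\min_{b\in\mathcal C(\eta_0(W))}(D-b)^\top\Sigma^{-1}(D-b).\tag{3}$$

The classical information $I_{\rm cl}$ (Chamberlain, 1992) is the same expression with $b$ restricted to the column space of $G(W)$.

Let $\lambda^*(w)$ be the unique maximizer of $2\lambda^\top D-\lambda^\top\Sigma\lambda$ over $\mathcal N(\eta_0(w))$, and let $b^*(w)$ be the minimizer in (3). Moreau's decomposition for a cone and its polar gives

$$D=b^*+\Sigma\lambda^*,\qquad\lambda^{*\top}b^*=0.\tag{4}$$

Thus the score $g^*=\lambda^*(W)^\top\rho_P$ satisfies $\mathbb Eg^{*2}=\mathbb E\lambda^{*\top}D=I$.

**The test.** A learner is any measurable rule that maps $m$ observations to functions $(\hat\eta_m,\hat D_m,\hat\Sigma_m)$ of $w$, with $\hat\eta_m\in\mathcal T$ and $\hat\Sigma_m$ positive definite. The test has three steps.

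*Step 1: instruments.* At each $w$, let $(\hat t_m,\hat\lambda_m)$ be a measurable maximizer of

$$2\lambda^\top\hat D_m-\lambda^\top\hat\Sigma_m\lambda-\sqrt m\,|t-\hat\eta_m|^2\quad\text{over }t\in\mathcal T,\ \lambda\in\mathcal N(t).\tag{5}$$

The search over $t$ spares us any continuity assumption on $\mathcal N$.

*Step 2: scores.* Put $g_1=0$. For $i\ge2$, train on the first $m$ observations, where $m$ is the largest power of two below $i$. This takes about $\log_2n$ fits in all. With $(\hat t,\hat\lambda)=(\hat t_m,\hat\lambda_m)(W_i)$, set

$$g_i=\hat\lambda^\top\rho(V_i,\theta_0,\hat t)\,\mathbb I\{F(V_i)\le n^{1/5}\}-|\hat\lambda|Bn^{-3/5}.$$

Let $v_i=i^{-1}\sum_{j\le i}g_j^2$ and $n_0=\lceil\sqrt n\rceil$. For $i>n_0$ put

$$\hat\sigma_i^2=\max(v_{i-1},v_{n_0}/2),\qquad x_i=\frac{g_i}{\hat\sigma_i\sqrt n},\qquad\bar x_i=\frac{|\hat\lambda|(n^{1/5}+B)}{\hat\sigma_i\sqrt n}.$$

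Set $x_i=\bar x_i=0$ if $i\le n_0$ or $\hat\sigma_i=0$. Then $|x_i|\le\bar x_i$. Write $S_i=\sum_{j\le i}x_j$ and $U_i=\sum_{j\le i}x_j^2$.

*Step 3: multipliers.* Let $\varepsilon_n=1/\log n$, $c_n=\sqrt{1+\varepsilon_n}\,z_{\alpha(1-\varepsilon_n)}$ and

$$\Psi(s,u)=\Phi\Big(\frac{s-c_n}{\sqrt{1+\varepsilon_n-u}}\Big).$$

Start from $A_0=\alpha$ and set $A_i=A_{i-1}+\omega_ix_i$. Here $\omega_i=\partial_s\Psi(S_{i-1},U_{i-1})$, provided that $U_{i-1}\le1$ and this value satisfies $\omega_i\bar x_i\le A_{i-1}$. Otherwise $\omega_i=0$. Reject with probability $\phi_n=\min(1,A_n)$.

The ratio $A_n/\alpha$ has the form $\prod_i(1+\ell_ig_i)$. The reciprocal of the usual empirical likelihood ratio has the same form, with one multiplier maximized in sample. Here the multiplier, like the nuisance, is fitted out of sample.

**Local alternatives.** A sequence $P_n$ is a local alternative to $P\in\mathcal P_0$ with drift $\dot\theta$ if, for some $\dot\ell\in L_2(P)$ and measurable $\dot\eta$,

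$$\int\Big[\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12\dot\ell\,dP^{1/2}\Big]^2\to0,\qquad\mathbb E[\rho_P\dot\ell\mid W]=-\Gamma\dot\theta-G\dot\eta(W).\tag{6}$$

The second equation is the derivative of (2) along parameters $\theta_0+\dot\theta/\sqrt n$. Under (A0) below, the construction in Lemma 1(a) gives such sequences inside the model for every $\dot\theta$.

**Assumption A.**

(A0) For some $\kappa>0$, almost surely: the $\kappa$-ball around $\eta(W)$ lies in $\mathcal T$, the eigenvalues of $\Sigma(W)$ are at least $\kappa$, and $P_WF^4\le B-\kappa$.

(A1) The law of $W$ has no atoms, and $\nu\ll P_W$ almost surely.

(A2) For $W$ independent of the training data, $\sqrt m\,\mathbb E|\hat\eta_m(W)-\eta_0(W)|^2\to0$, and $(\hat D_m,\hat\Sigma_m)(W)\to(D,\Sigma)(W)$ in probability. Moreover $\hat D_m$ and $\hat\Sigma_m^{-1}$ are uniformly bounded.

**Theorem 1.** *(i) The test $\phi_n$ is honest for every $n\ge3$ and every learner.*

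*(ii) Let $P\in\mathcal P_0$ satisfy (A0) and (A2), with $I>0$. Then, in probability,*

$$\phi_n-\mathbb I\Big\{(nI)^{-1/2}\sum_{i=1}^ng^*(Z_i)>z_\alpha\Big\}\to0.\tag{7}$$

*Along every local alternative with drift $ae$, $a\ge0$, the power tends to $\Phi(a\sqrt I-z_\alpha)$.*

For the converse, let $\mathcal P_0(r)$ be the set of null laws $P'$ that have a nuisance $\eta$ with $\|\eta-\eta_0\|_{L_2(P')}\le r$.

**Theorem 2.** *Let $P\in\mathcal P_0$ satisfy (A0) and (A1), and let $n^{1/4}r_n\to\infty$. Suppose that tests $\psi_n$, which may depend on $P$, satisfy*

$$\limsup_n\sup_{P'\in\mathcal P_0(r_n)}\mathbb E_{P'}\psi_n\le\alpha.$$

*Then, along every local alternative with drift $ae$, $a\ge0$,*

$$\limsup_n\mathbb E_{P_n}\psi_n\le\Phi(a\sqrt I-z_\alpha).$$

*In particular, an honest test with nontrivial root-$n$ power in direction $e$ exists if and only if $I(e)>0$.*

The last result concerns learners of any accuracy. Fit $(\hat\eta,\hat D)$ on the first $n-m$ observations, where $m=\lfloor n/2\rfloor$. For $1\le j\le\log_2n$, let $(\hat t_j,\hat\lambda_j)(w)$ maximize

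$$\lambda^\top\hat D-2^{-j}\sqrt n\,|t-\hat\eta|^2\quad\text{over }t\in\mathcal T,\ \lambda\in\mathcal N(t),\ |\lambda|\le1.\tag{8}$$

Let $T_j$ be the average of $\hat\lambda_j^\top\rho(V,\theta_0,\hat t_j)$ over the remaining $m$ observations. Reject if $T_j>\{2^j\sqrt B/(m\alpha)\}^{1/2}$ for some $j$.

**Theorem 3.** *This test is honest for every learner. Let $P$ satisfy (A0) with parameter $\theta_0+\delta e$ and nuisance $\eta$. Put*

$$J=\mathbb E\,\mathrm{dist}\{D(W),\mathcal C(\eta(W))\},\qquad r=\|\hat\eta-\eta\|_2,$$

*and suppose $J>0$ and $\|\hat D-D\|_1\le J/4$. There is a constant $C$, depending only on $\alpha$, $\kappa$ and the model, such that whenever*

$$C(n^{-1/2}+r^2)/J^2\le\delta\le J/C,$$

*the power given the training data is at least $1-C/(n\delta^2J^2)$.*

*Remark 1.* The rate condition (A2) affects only power. When it holds, the sum in (7) is, up to $o_p(1)$, the signed root of the empirical likelihood statistic for $g^*$. The test then agrees with the one-sided Wilks calibration. Randomization is inessential: for fixed $\epsilon\in(0,1)$, rejecting when $A_n\ge1-\epsilon$ has level $\alpha/(1-\epsilon)$ and the same limit.

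*Remark 2.* A learner that always returns $\eta_0$ has error at most $r_n$ throughout $\mathcal P_0(r_n)$. So Theorem 2 covers every procedure that promises validity at an $L_2$ rate such as $n^{-1/4}\log\log n$. This does not conflict with higher order orthogonality, which assumes rates in stronger norms.

*Remark 3.* By Lemma 1(c), $I\le I_{\rm cl}$. Equality holds exactly when the classical efficient instrument lies in $\mathcal N(\eta_0(W))$ almost surely. Local robustness is not assumed anywhere. Lemma 1(b) shows that a bias of known sign is automatically of second order.

## 3. Applications

In each application $\theta=\beta$ is scalar and $e=\pm1$.

### 3.1. Partially Linear Model

Let $\eta=(\pi,h)$, $u=X-\pi(W)$ and $v=Y-\beta X-h(W)$. The usual locally robust score rests on the moments $(u,v,uv)$. If the error variances $s_X^2$ and $s_Y^2$ are known, we may use instead

$$\rho=(u,\ v,\ u^2-s_X^2,\ uv,\ v^2-s_Y^2).\tag{9}$$

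**Theorem 4.** *Let $P\in\mathcal P_0$ satisfy (A0).*

*(a) For $\rho=(u,v,uv)$, we have $I(\pm1)=0$.*

*(b) For (9), we have $I(\pm1)>0$. If $(u,v)$ is normal given $W$, then $I(\pm1)=I_{\rm cl}/2$.*

Part (a) agrees with the impossibility results cited in the Introduction. Part (b) shows that two additional moments restore root-$n$ power in both directions.

### 3.2. Treatment Effects

Consider a trial with finitely many doses $x$, at least two, assigned independently of $W$ with known probabilities $p_x>0$. The outcome is binary, and

$$\mathbb P(Y=1\mid X,W)=\Lambda(\beta X+\eta(W)).$$

Here $\Lambda$ is a known, twice continuously differentiable distribution function with positive density $f$. The moments are $\mathbb I\{X=x\}\{Y-\Lambda(\beta x+t)\}$ for all doses, and $\mathbb I\{X=x\}-p_x$ for all doses but one. We take $B>\max F^4$.

**Theorem 5.** *Let $P\in\mathcal P_0$ satisfy (A0) and (A1), with $\beta_0>0$.*

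*(a) If $f$ is log-concave, then $I(+1)=I_{\rm cl}$.*

*(b) For the logit link with at least three doses, $I(-1)>0$ provided that $\Lambda(\beta_0x+t)\le1/2$ for all doses and all $t\in\mathcal T$.*

*(c) For the probit link, $I(-1)=0$ for every design. Moreover, honest tests of the false value*

$$\beta_n=\beta_0\{1+\kappa^2/(9\log n)\}^{1/2}$$

*reject with $P$-probability at most $\alpha+o(1)$.*

Part (a) reflects the attenuation caused by omitted covariates (Neuhaus and Jewell, 1993). It says that honest lower confidence bounds cost no efficiency. For upper bounds the two standard links differ sharply. The logit link can allow root-$n$ power, whereas honest probit intervals cannot shrink faster than $1/\log n$, even with a perfect learner.

### 3.3. Partially Log-linear Model

Let $\mathbb E[Y\mid X,W]=e^{\beta X}h(W)$ and $\mathbb E[X\mid W]=\pi(W)$, with both functions unknown. Put $u=X-\pi(W)$ and $v=e^{-\beta X}Y-h(W)$, so that $uv$ is the score used by Qiu. If $X$ and $Y$ are counts whose conditional variances equal their conditional means, then (2) holds with

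$$\rho=(u,\ v,\ u^2-X,\ uv,\ v^2-e^{-2\beta X}Y).\tag{10}$$

**Theorem 6.** *(a) Let $P\in\mathcal P_0$ satisfy (A0), with $X\mid W$ and $Y\mid X,W$ Poisson. For $\rho=(u,v,uv)$, we have $I(\pm1)=0$. For (10), we have $I(\pm1)>0$ at every $\beta_0$, and at $\beta_0=0$,*

$$I(\pm1)=I_{\rm cl}/2=\mathbb E[\pi h]/2.$$

*(b) Consider instead the model in which $X\mid W$ is Bernoulli and $Y\mid X,W$ is Poisson, with $(\beta,\pi,h)$ taking values in a known compact box in $\mathbb R\times(0,1)\times(0,\infty)$. For any half-sample estimates $(\hat\beta,\hat h)$ in the box, there is an honest interval of length*

$$O_p\big(n^{-1/4}+|\hat\beta-\beta|+\|\hat h-h\|_2\big).$$

*Conversely, suppose that $W$ is atomless and the true values are bounded away from the boundary of the box. Then, for all small $|\delta|$, every honest test of $\beta+\delta$ has power at most $\alpha+C\sqrt n\,\delta^2$. Thus the order $n^{-1/4}$ cannot be improved.*

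The interval in (b) uses risk estimation in the manner of Li (1989).

*Remark 4.* For (9) and (10), one may restrict (5) to instruments whose linear part is zero and whose quadratic part is negative semidefinite. Then $\hat t_m=\hat\eta_m$, and the proof of Theorem 1 is unchanged. This version also keeps its level when the variances exceed their stated values, subject to the bound $B$, because extra variance only lowers the mean of the score.

## 4. Concluding Remarks

Under (A0) and (A1), the rate condition can be removed from the size of a root-$n$ test exactly when $D(W)$ lies outside the bias cone with positive probability. The mean squared distance to that cone is the efficiency bound, and a test with finite sample validity attains it. The over-identifying restrictions that make this possible are maintained assumptions.

We have not treated infinitely many conditional moments, nor shown that the term $r^2$ in Theorem 3 is sharp in every model. When $I=0$, we have studied the slower rates only in examples. The tuning constants were chosen for the proofs, and we have not examined small sample power.

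## Appendix A. Lemmas

**Lemma 1.** *Let $P$ satisfy (A0) with parameter $\theta$ and nuisance $\eta$. There are $\epsilon_0>0$ and $C_0\ge1$, depending only on $\kappa$ and the model, such that the following hold for almost every $w$.*

*(a) There is an $\mathbb R^q$-valued function $\chi$, jointly measurable in $(v,w)$, with $P_w\chi=0$, $|\chi|\le C_0$ and $|(P_w\rho_P\chi^\top)^{-1}|\le C_0$. If $\vartheta\in\Theta$ and $\epsilon=|\vartheta-\theta|+|t'-\eta(w)|\le\epsilon_0$, then $\mathcal M(\vartheta,t')$ contains a law $(1+\gamma^\top\chi)P_w$ with $|\gamma|\le C_0\epsilon$.*

*(b) For all $t\in\mathcal T$ and $\lambda\in\mathcal N(t)$,*

$$\lambda^\top P_w\rho(\cdot,\theta_0,t)\ge-\lambda^\top\Gamma(w)(\theta-\theta_0)-C_0|\lambda|\big(|\theta-\theta_0|^2+|t-\eta(w)|^2\big).$$

*(c) If $\theta=\theta_0$, the column space of $G(w)$ lies in $\mathcal C(\eta(w))$.*

**Lemma 2.** *Under the conditions of Theorem 1(ii), $\hat\lambda_m$ is uniformly bounded and*

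$$\mathbb E|\hat\lambda_m(W)-\lambda^*(W)|^2+\sqrt m\,\mathbb E|\hat t_m(W)-\eta_0(W)|^2\to0.$$

**Lemma 3.** *Under the same conditions, put $S_i^*=(nI)^{-1/2}\sum_{j\le i}g^*(Z_j)$. Then $\max_i|S_i-S_i^*|$ and $\max_i|U_i-i/n|$ tend to zero in probability. Also $\max_i\bar x_i\le Cn^{-3/10}$ with probability tending to one.*

**Lemma 4.** *Let $W$ have an atomless law, and let $Q(\cdot\mid w,u)$, $u\in[0,1]$, be a Markov kernel. Let $\bar P$ have conditional law $\int_0^1Q(\cdot\mid w,u)\,du$. For a measurable function $\mathsf u$, let $P^{\mathsf u}$ have conditional law $Q(\cdot\mid w,\mathsf u(w))$. For every $n$ and $\epsilon>0$, there is a random simple function $\mathsf u$, with each $\mathsf u(w)$ uniform, such that the mixture of the laws $(P^{\mathsf u})^n$ is within $\epsilon$ of $\bar P^n$ in total variation.*

**Lemma 5.** *Let $P\in\mathcal P_0$ satisfy (A0) and (A1). Let $s\in L_2(P)$ have mean zero, with $\mathbb E[\rho_Ps\mid W]\in\mathcal C(\eta_0(W))$ almost surely. Then $s$ is an $L_2$ limit of bounded mean zero functions $\tilde s$ with the following property. For large $n$, the conditional law of $(1+\tilde s/\sqrt n)P$ is a finite mixture of members of $\bigcup_t\mathcal M(\theta_0,t)$, measurable in $w$. A member of $\mathcal M(\theta_0,\eta_0(w))$ receives weight at least $1-C/\sqrt n$, where $C$ depends on $\tilde s$ but not on $w$ or $n$.*

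## Appendix B. Proofs

**Notation.** Let $\mathcal G_i$ be generated by $Z_1,\dots,Z_{i-1},W_i$ and any randomness of the learner.

### Theorem 1

*Proof.* (i) Under any null law, $\hat\lambda^\top P_{W_i}\rho(\cdot,\theta_0,\hat t)\le0$, because $\hat\lambda\in\mathcal N(\hat t)$. Truncation changes this mean by at most

$$|\hat\lambda|\,P_{W_i}\big[F\,\mathbb I\{F>n^{1/5}\}\big]\le|\hat\lambda|Bn^{-3/5}.$$

Hence $\mathbb E[g_i\mid\mathcal G_i]\le0$. The quantities $\hat\sigma_i$, $\bar x_i$ and $\omega_i\ge0$ are $\mathcal G_i$-measurable, and $0\le A_i\le2A_{i-1}$. So $A_i$ is a nonnegative supermartingale, and $\mathbb E\phi_n\le\mathbb EA_n\le\alpha$.

(ii) We have $\Psi(0,0)=\alpha(1-\varepsilon_n)$ and $\partial_u\Psi+\frac12\partial_s^2\Psi=0$. On $0\le u\le1+\varepsilon_n/2$, the derivatives of $\Psi$ up to order three are $O(\varepsilon_n^{-3})$. Taylor's formula in $x$ therefore gives, for $0\le u\le1$ and $x^2\le\varepsilon_n/2$,

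$$|\Psi(s+x,u+x^2)-\Psi(s,u)-x\,\partial_s\Psi(s,u)|\le C\varepsilon_n^{-3}|x|^3.\tag{11}$$

Let $\tau$ be the first $i$ with $U_i>1$, or $n$ if there is none. Work on the event $\max_i\bar x_i\le Cn^{-3/10}$, with $n$ large, so that $U_\tau\le1+\varepsilon_n/2$. We claim that for $i\le\tau$,

$$|A_i-\alpha\varepsilon_n-\Psi(S_i,U_i)|\le C\varepsilon_n^{-3}\sum_{j\le i}|x_j|^3\le\alpha\varepsilon_n/2.$$

The second inequality holds because the sum is $O(n^{-3/10})$. The first holds at $i=0$. If it holds at $i-1<\tau$, then

$$A_{i-1}\ge\alpha\varepsilon_n/2\ge\varepsilon_n^{-1/2}\bar x_i\ge\bar x_i\,\partial_s\Psi(S_{i-1},U_{i-1}).$$

So $\omega_i=\partial_s\Psi(S_{i-1},U_{i-1})$, and (11) completes the induction.

It follows that $A_n=A_\tau=\Psi(S_\tau,U_\tau)+o_p(1)$. By Lemma 3, $\tau/n\to1$ and $U_\tau\to1$ in probability. Lemma 3 and Kolmogorov's maximal inequality then give $S_\tau-S_n^*\to0$ in probability. Since $c_n\to z_\alpha$ and $S_n^*$ is asymptotically standard normal, (7) follows.

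The first condition in (6) implies that $\mathbb E\dot\ell=0$ and, under $P$,

$$\log\frac{dP_n^n}{dP^n}=n^{-1/2}\sum_i\dot\ell(Z_i)-\tfrac12\|\dot\ell\|_2^2+o_p(1)\tag{12}$$

(van der Vaart, 1998, Lemma 25.14). By Lemma 1(c), $\lambda^{*\top}G=0$, so $\mathbb E[g^*\dot\ell]=a\,\mathbb E\lambda^{*\top}D=aI$. Contiguity and Le Cam's third lemma give the stated power. ∎

### Lemma 1

*Proof.* (a) Choose $L$ with $B/L^2\le\kappa/4$. Let $\chi$ be $\rho_P\mathbb I\{F\le L\}$ minus its $P_w$-mean. Then $|\chi|\le2L$, and $P_w\rho_P\chi^\top$ is within $\kappa/4$ of $\Sigma(w)$.

For small $\epsilon$, the matrix $H=P_w[\rho(\cdot,\vartheta,t')\chi^\top]$ is within $\kappa/2$ of $\Sigma(w)$. Put

$$\gamma=-H^{-1}P_w\rho(\cdot,\vartheta,t')=O(\epsilon).$$

Then $(1+\gamma^\top\chi)P_w$ is a probability law under which $\rho(\cdot,\vartheta,t')$ has mean zero. By (A0), the bound on $F^4$ and nonsingularity persist when $\epsilon_0$ is small.

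(b) Put $\Delta=t-\eta(w)$ and $\epsilon=|\theta-\theta_0|+2|\Delta|$. If $\epsilon>\epsilon_0$, the claim holds for large $C_0$ by boundedness. Otherwise reflect the true value through $t$: set $t'=t+\Delta$, and take $Q\in\mathcal M(\theta_0,t')$ from (a). Taylor's formula gives

$$Q\rho(\cdot,\theta_0,t)=Q[\rho(\cdot,\theta_0,t)-\rho(\cdot,\theta_0,t')]=-G\Delta+O(\epsilon^2),$$

$$P_w\rho(\cdot,\theta_0,t)=-\Gamma(\theta-\theta_0)+G\Delta+O(\epsilon^2).$$

Add these equations and use $\lambda^\top Q\rho(\cdot,\theta_0,t)\le0$.

(c) For any vector $y$, apply (a) with $\vartheta=\theta_0$ and $t'=\eta(w)-\epsilon y$. The resulting law satisfies $Q\rho(\cdot,\theta_0,\eta(w))=\epsilon Gy+O(\epsilon^2)$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. ∎

### Lemma 2

*Proof.* The pair $(\hat\eta_m,0)$ is feasible in (5), so the maximum is nonnegative. By (A2), both $|\hat\lambda_m|$ and the penalty $p_m=\sqrt m\,|\hat t_m-\hat\eta_m|^2$ are therefore uniformly bounded.

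Every subsequence has a further subsequence along which, almost surely at $W$,

$$\sqrt m\,|\hat\eta_m-\eta_0|^2\to0,\qquad\hat D_m\to D,\qquad\hat\Sigma_m\to\Sigma.$$

Along it $\hat t_m\to\eta_0$. Comparison with the feasible pair $(\eta_0,\lambda^*)$ gives

$$\liminf\big\{2\hat\lambda_m^\top D-\hat\lambda_m^\top\Sigma\hat\lambda_m-p_m\big\}\ge2\lambda^{*\top}D-\lambda^{*\top}\Sigma\lambda^*.$$

Every limit point of $\hat\lambda_m$ lies in $\mathcal N(\eta_0)$, since the graph is closed. As $\lambda^*$ is the unique maximizer there, $\hat\lambda_m\to\lambda^*$ and $p_m\to0$. Bounded convergence and (A2) finish the proof. ∎

### Lemma 3

*Proof.* Write $g_i^*=g^*(Z_i)$. The training size for observation $i\ge2$ is at least $i/2$. Before truncation, the conditional mean of the score lies between $-C|\hat t-\eta_0|^2$ and $0$, by Lemma 1(b). Lemma 2 thus gives a bounded sequence $d_i\to0$, not depending on $n$, such that

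$$\mathbb E(g_i-g_i^*)^2\le d_i+Cn^{-2/5},\qquad\mathbb E\big|\mathbb E[g_i\mid\mathcal G_i]\big|\le d_ii^{-1/2}+Cn^{-3/5}.\tag{13}$$

The first bound and the law of large numbers imply $\max_{n_0\le i\le n}\mathbb E|v_i-I|\to0$. In particular, the event $\Omega_n=\{|v_{n_0}-I|\le I/2\}$ has probability tending to one. On it $\hat\sigma_i^2\ge I/4$, which proves the bound on $\bar x_i$.

Put $a_i=1/\hat\sigma_i$ on $\Omega_n$ for $i>n_0$, and $a_i=0$ otherwise. These weights are bounded and determined before $Z_i$ is observed, and $\max_{i>n_0}\mathbb E(a_i-I^{-1/2})^2\to0$. Let

$$\zeta_i=a_ig_i-I^{-1/2}g_i^*=a_i(g_i-g_i^*)+(a_i-I^{-1/2})g_i^*.$$

By (13),

$$n^{-1}\sum_i\mathbb E\zeta_i^2\to0,\qquad n^{-1/2}\sum_i\mathbb E\big|\mathbb E[\zeta_i\mid\mathcal G_i]\big|\to0.$$

On $\Omega_n$ we have $S_i-S_i^*=n^{-1/2}\sum_{j\le i}\zeta_j$. Doob's inequality, applied after subtracting conditional means, proves the claim for $S_i$. By Cauchy–Schwarz, $U_i$ is uniformly within $o_p(1)$ of $(nI)^{-1}\sum_{j\le i}g_j^{*2}$. The strong law proves the claim for $U_i$. ∎

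### Lemma 4

*Proof.* Partition the covariate space into $M$ cells of equal probability. Let $\mathsf u$ be constant on cells, with independent uniform values. Given $W_1,\dots,W_n$ in distinct cells, the mixture and $\bar P^n$ assign the same law to $V_1,\dots,V_n$. Two observations share a cell with probability at most $n^2/M$. Take $M\ge n^2/\epsilon$. ∎

### Lemma 5

*Proof.* *Step 1: null laws dominated by $P_w$.* The set $\bigcup_t\mathcal M(\theta_0,t)$ is separable in the distance $\int F\,|dQ-dQ'|$. Choose a dense sequence $Q_l\in\mathcal M(\theta_0,t_l)$. Write $\rho_l=\rho(\cdot,\theta_0,t_l)$ and $\chi_l=\rho_l\mathbb I\{F\le L_l\}$, with $L_l$ so large that $Q_l\chi_l\chi_l^\top$ is nonsingular.

By (A1), $Q_l\ll P_w$. For an integer $j$, let $E=\{dQ_l/dP_w\le j\}$ and define

$$Q_{l,j,w}\propto\mathbb I_E\,(1+\gamma^\top\chi_l)\,Q_l,\qquad\gamma=-\big(Q_l[\mathbb I_E\chi_l\chi_l^\top]\big)^{-1}Q_l[\mathbb I_E\rho_l].$$

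This measure gives $\rho_l$ mean zero. As $j\to\infty$ we have $\gamma\to0$, and its density with respect to $Q_l$ tends boundedly to one. So for large $j$ it belongs to $\mathcal M(\theta_0,t_l)$ and is at most $2jP_w$. Wherever it is undefined or either property fails, replace it by $P_w$.

*Step 2: approximation of the conditional moment.* Enumerate the finite nonnegative rational combinations of these kernels, starting with zero. For almost every $w$, their integrals of $\rho_P$ are dense in $\mathcal C(\eta_0(w))$.

Put $b(w)=P_w[\rho_Ps]$, which is square integrable. Among the first $N$ combinations, let $R_w$ be the first that minimizes $|R_w\rho_P-b(w)|$. Fix $\epsilon>0$. By dominated convergence, $\|R_W\rho_P-b\|_2\le\epsilon$ for large $N$. Also $R_w\le CP_w$ uniformly in $w$, with $C$ depending on $N$.

*Step 3: the mixture.* Choose a bounded mean zero $s_1$ with $\|s_1-s\|_2\le\epsilon$. With $\chi$ from Lemma 1(a), put

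$$\tilde s=s_1+\chi^\top(P_w\rho_P\chi^\top)^{-1}\big(R_w\rho_P-P_w[\rho_Ps_1]\big).$$

Then $\tilde s$ is bounded, has mean zero and satisfies $P_w[\rho_P\tilde s]=R_w\rho_P$. Moreover $\|\tilde s-s\|_2\le C\epsilon$, with a constant not depending on $N$ or $\epsilon$.

The conditional law of $(1+\tilde s/\sqrt n)P$ is proportional to

$$\big[(1+\tilde s/\sqrt n)P_w-R_w/\sqrt n\big]+R_w/\sqrt n.$$

The measure in brackets integrates $\rho_P$ to zero, and its density with respect to $P_w$ is uniformly $1+O(n^{-1/2})$. By (A0), its normalization lies in $\mathcal M(\theta_0,\eta_0(w))$ for large $n$. The other term is a finite combination of null laws with total mass $O(n^{-1/2})$. ∎

### Theorem 2

*Proof.* Let $s=\dot\ell-ag^*$. By (4), (6) and Lemma 1(c),

$$\mathbb E[\rho_Ps\mid W]=ab^*-G\dot\eta\in\mathcal C(\eta_0(W)).$$

Take $\tilde s$ from Lemma 5 with $\|\tilde s-s\|_2\le\epsilon$, and put $\tilde P_n=(1+\tilde s/\sqrt n)P$.

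Apply Lemma 4 to the mixture representation of $\tilde P_n$. Every $P^{\mathsf u}$ is a null law. At each $w$, its nuisance differs from $\eta_0(w)$ with probability at most $C/\sqrt n$. Since $\mathcal T$ is bounded, Markov's inequality shows that $P^{\mathsf u}\notin\mathcal P_0(r_n)$ with probability at most $C/(\sqrt n\,r_n^2)\to0$. The total variation error in Lemma 4 is arbitrarily small, so

$$\limsup_n\mathbb E_{\tilde P_n}\psi_n\le\alpha.$$

Expansion (12) holds for $P_n$, and also for $\tilde P_n$ with score $\tilde s$. Hence, under $\tilde P_n$, the log likelihood ratio of $P_n^n$ to $\tilde P_n^n$ converges to $N(-\sigma^2/2,\sigma^2)$, where

$$\sigma=\|\dot\ell-\tilde s\|_2\le a\sqrt I+\epsilon.$$

By the Neyman–Pearson lemma, $\limsup_n\mathbb E_{P_n}\psi_n\le\Phi(\sigma-z_\alpha)$. Let $\epsilon\downarrow0$.

If $I=0$, the bound equals $\alpha$. If $I>0$, Theorem 1 attains it with any learner satisfying (A2), for instance the one that returns $(\eta_0,D,\Sigma)$. ∎

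### Theorem 3

*Proof.* Condition on the training data. Each $T_j$ has variance at most $\sqrt B/m$, and under the null its mean is nonpositive. By Chebyshev's inequality, the size is at most $\sum_j2^{-j}\alpha\le\alpha$.

Under the alternative, write $L_j=2^{-j}\sqrt n$. Since $J\le B^{1/4}$, the conditions on $\delta$ with $C$ large give $4C_0/\sqrt n\le\delta\le1$. So some admissible $j$ satisfies $2C_0\le\delta L_j<4C_0$.

The distance from $D$ to $\mathcal C(\eta)$ is the maximum of $\lambda^\top D$ over $\lambda\in\mathcal N(\eta)$ with $|\lambda|\le1$. Comparing the maximum in (8) with the choice $t=\eta(w)$ gives

$$\mathbb E\big[\hat\lambda_j^\top D-L_j|\hat t_j-\hat\eta|^2\big]\ge J-2\|\hat D-D\|_1-L_jr^2\ge J/2-L_jr^2.$$

Combine this with Lemma 1(b) and $|\hat t_j-\eta|^2\le2|\hat t_j-\hat\eta|^2+2|\hat\eta-\eta|^2$. For large $C$,

$$\mathbb ET_j\ge\delta J/2-C_0\delta^2-6C_0r^2\ge\delta J/4.$$

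Since $2^j\le\delta\sqrt n$, the squared critical value is at most $3\sqrt B\,\delta/(\alpha\sqrt n)$. For large $C$ this is at most $(\delta J/8)^2$. Chebyshev's inequality now bounds the acceptance probability by $64\sqrt B/(m\delta^2J^2)$. ∎

### Theorem 4

*Proof.* Write $t'-t=(a,b)$. At $t=\eta_0(w)$, every small $(a,b)$ occurs, by Lemma 1(a). In both models the column space of $G$ is $\mathbb R^2\times\{0\}$, and it lies in the cone by Lemma 1(c).

(a) The bias is $(a,b,ab)$. Since $ab$ takes both signs, the cone is $\mathbb R^3$ and $I=0$.

(b) The bias is $(a,b,a^2,ab,b^2)$. View the last three coordinates as a symmetric $2\times2$ matrix. The cone is then $\mathbb R^2\times\mathbb S_+$, where $\mathbb S_+$ is the positive semidefinite cone. The matrix part of $D$ has zero diagonal and off-diagonal entry $\pm s_X^2$. It is indefinite, so $I(\pm1)>0$.

Under normality the five moments are uncorrelated, and the last three have variances $2s_X^4$, $s_X^2s_Y^2$ and $2s_Y^4$. After dividing rows and columns by $(s_X,s_Y)$, the quadratic form in (3) is half the squared Frobenius norm. The rescaled matrix part of $D$ has eigenvalues $\pm s_X/s_Y$, so $I_{\rm cl}=s_X^2/s_Y^2$. Projection on $\mathbb S_+$ removes the positive eigenvalue and leaves half of this value. ∎

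### Theorem 5

*Proof.* The assignment moments have zero bias, contribute zero to $D$, and are uncorrelated with the outcome moments. They can be ignored. Put $t=\eta_0(w)$, $z_x=\beta_0x+t$ and $\Delta=t'-t$. Then $D_x=e\,p_xxf(z_x)$. The bias has coordinates $p_xf(z_x)R(z_x)$, where

$$R(z)=\frac{\Lambda(z+\Delta)-\Lambda(z)}{f(z)}=\int_0^\Delta\frac{f(z+y)}{f(z)}\,dy.$$

For an instrument $\lambda$, write $b_x=\lambda_xp_xf(z_x)$. Its bias is $\sum_xb_xR(z_x)$, and $\lambda^\top D=e\sum_xb_xx$.

(a) For $e=1$, the classical efficient instrument has $b_x=c_x(x-\bar x)$. Here $c_x=p_xf(z_x)^2/[\Lambda(z_x)\{1-\Lambda(z_x)\}]$, and $\bar x$ is the $c$-weighted mean dose. Log-concavity makes $R$ nonincreasing for either sign of $\Delta$. The bias is then a weighted covariance between an increasing and a nonincreasing function of $x$, so it is nonpositive. The instrument lies in $\mathcal N(t)$, and $I(+1)=I_{\rm cl}$.

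(b) For the logit link,

$$R(z)=(e^\Delta-1)\{1-(1-e^{-\Delta})\Lambda(z+\Delta)\},$$

and $(e^\Delta-1)(1-e^{-\Delta})\ge0$. It therefore suffices to find $b$ such that

$$\sum_xb_x=0,\qquad\sum_xb_xx<0,\qquad\sum_xb_x\Lambda(\beta_0x+t')\ge0\ \text{ for all }t'\in\mathcal T.$$

Take the weights of the second divided difference at three doses. They make the first two sums zero. The third sum is bounded below by a positive constant, because $\Lambda$ is strictly convex on $(-\infty,0]$ and $\mathcal T$ is compact. Now move a small amount of weight from the highest of the three doses to the lowest.

(c) Add the biases at $\pm\Delta$, divide by $\Delta^2$ and let $\Delta\to0$. The cone then contains the vector with coordinates $p_xf'(z_x)=-p_xz_xf(z_x)$. It also contains the vectors $\pm(p_xf(z_x))_x$. Since $\beta_0>0$, it contains $D$ for $e=-1$, so $I(-1)=0$.

Next let $\sigma^2=\kappa^2/(9\log n)$ and let $N$ be standard normal. Then

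$$\mathbb E\,\Phi\big(\beta_nx+t\sqrt{1+\sigma^2}+\sigma N\big)=\Phi(\beta_0x+t).$$

Replace $\sigma N$ by zero when $|\sigma N|>\kappa/2$, an event of probability at most $2n^{-9/8}$. For large $n$ the resulting nuisance values lie in $\mathcal T$. This defines a mixture $\bar P$ of conditional laws with coefficient $\beta_n$, and $\bar P^n$ is within $2n^{-1/8}$ of $P^n$ in total variation. By Lemma 4, an honest test of $\beta_n$ has level $\alpha$ at $\bar P$. ∎

### Theorem 6

*Proof.* (a) The biases, and hence the cones, are those in the proof of Theorem 4. We have $-\partial_\beta v=X(v+h)$, and both $v$ and $v^2-e^{-2\beta X}Y$ have mean zero given $(X,W)$. So the matrix part of $D$ has zero diagonal and off-diagonal entry $\pm h\,\mathrm{Var}(X\mid W)=\pm\pi h$. It is indefinite, and $I(\pm1)>0$.

At $\beta_0=0$, $X$ and $Y$ are independent Poisson variables given $W$. The five moments are uncorrelated, and the last three have variances $2\pi^2$, $\pi h$ and $2h^2$. Rescaling by $(\sqrt\pi,\sqrt h)$ gives eigenvalues $\pm\sqrt{\pi h}$, and the calculation in Theorem 4(b) applies.

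(b) Put $\mu=e^{\beta X}h(W)$ and $\hat\mu=e^{\hat\beta X}\hat h(W)$. Let $T$ be the average of $(Y-\hat\mu)^2-Y$ over the other half of the sample. Its conditional mean is $\|\hat\mu-\mu\|_2^2$, and its conditional variance is at most $C_1/n$.

At every $w$, the difference $\hat\beta-\beta$ equals the change in $\log(\hat\mu/\mu)$ from $X=0$ to $X=1$. Hence $(\hat\beta-\beta)^2\le C_2\|\hat\mu-\mu\|_2^2$. Both constants are determined by the box. By Chebyshev's inequality, the interval

$$\Big\{\beta':(\hat\beta-\beta')^2\le C_2\big(T+\sqrt{C_1/(n\alpha)}\big)\Big\}$$

is honest and has the stated length.

For the converse, choose $c>0$ such that $\pi\pm c$ stays in the box. Mix with equal weights the two conditional laws with coefficient $\beta+\delta$ and nuisance values

$$\pi_\pm=\pi\pm c,\qquad h_\pm=h+(e^{-\delta}-1)\,h\pi\{1\pm(1-\pi)/c\}.$$

These values lie in the box for small $|\delta|$. Direct calculation shows that the mixture $\bar P$ has the true law of $X$ given $W$, and the true mean $\mu$ of $Y$ given $(X,W)$.

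Given $(X,W)$, the outcome under $\bar P$ is thus Poisson with a random mean $\mu+\xi$, where $\mathbb E\xi=0$ and $|\xi|\le C|\delta|$. With $\xi'$ an independent copy, its chi-square divergence from the true law is

$$\mathbb E\exp(\xi\xi'/\mu)-1\le C\delta^4.$$

By Pinsker's inequality, $\bar P^n$ and $P^n$ are within $C\sqrt n\,\delta^2$ in total variation. By Lemma 4, an honest test of $\beta+\delta$ has level $\alpha$ at $\bar P$. ∎

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

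Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Grünwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. *Journal of the Royal Statistical Society B*, 86.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Koning, N. W. and van Meer, S. (2025). Anytime validity is free: Inducing sequential tests. Preprint.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics*, 2.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17.

Liu, L., Mukherjee, R., and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, 35.

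Liu, L., Mukherjee, R., and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*.

Mykland, P. A. (1995). Dual likelihood. *Annals of Statistics*, 23.

Neuhaus, J. M. and Jewell, N. P. (1993). A geometric approach to assess bias due to omitted covariates in generalized linear models. *Biometrika*, 80.

Qiu, C. Cross-fitted empirical likelihood on high dimensional semiparametric models. Working paper, London School of Economics.

Rieder, H. (2000). One-sided confidence about functionals over tangent cones. Discussion paper.

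Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 86.
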